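# Nonlinear Multiview Analysis with Crosstalk: Exact Identifiability Limits via Graph Rigidity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matching two views of the same data can reveal their shared components despite unknown nonlinear distortions. Lyu and Fu proved recovery up to a linear map under the post-nonlinear model, in which no two channels interact. They asked what can be achieved under more general distortions. We determine exactly how much nonlinear crosstalk between channels their guarantee tolerates. Let a graph record which channels of a view may interact, and suppose there are $K$ shared components and $R_1,R_2$ view-specific ones. The guarantee survives if and only if the join of the two graphs is generically stress-free as a bar framework in dimension $K+R_1+R_2-1$. Otherwise, we construct two models that produce identical data and have different shared subspaces. It follows that every minimal sufficient set of non-interacting channel pairs has exactly $K(K+1)/2$ elements. For sensors on a line, the condition becomes an instance of Horn's eigenvalue problem, which we solve in closed form for uniform arrays. We also describe the ambiguity beyond the threshold.

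**Index Terms:** Multiview analysis, identifiability, post-nonlinear mixture model, crosstalk, graph rigidity.

## I. Introduction

Multiview analysis looks for the information that several measurements of one entity have in common. When each view is a linear mixture of shared and view-specific components, canonical correlation analysis (CCA) finds the shared components up to a linear map [2]. Lyu and Fu [1] extended this to *post-nonlinear* (PNL) mixtures, where each channel passes through its own unknown invertible function. Their result needs neither independent components nor a parametric latent distribution.

The PNL assumption is strong, because it excludes nonlinear coupling between every pair of sensors. Yet it cannot simply be dropped. Under arbitrary invertible distortions, the shared components are determined only up to an invertible nonlinear map [3], [4]. The same issue arises for the learner, since [1, Remark 4] replaces per-channel networks by a fully connected one. The conclusion of [1] lists identifiability under more general distortions as a future direction.

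Where, between these extremes, is the shared subspace lost? Does the answer depend on how many channel pairs interact, or on how they are arranged?

**Contributions.** We answer both questions for square mixing systems.

- **An exact limit.** We characterize the crosstalk patterns under which the guarantee of [1] holds. The converse applies to every learning criterion, and it is witnessed by data from the PNL model itself. At the dimensions of the EEG/MEG experiment in [1], with 130 and 151 channels and $K=5$, the PNL model forbids 19,710 interactions. Forbidding a suitable 15 suffices, and no 14 suffice.

- **Explicit thresholds.** If one view is arbitrarily distorted, the other may have any planar crosstalk pattern once it contains four view-specific components. For two arrays on a line, we give a necessary and sufficient eigenvalue condition. For uniform arrays, we show that counting pairs is exact.

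- **The ambiguity beyond the limit.** For PNL data, the spurious features are polynomials of degree at most $K$ up to a second sharp threshold, where arbitrary functions appear. If the shared components range over all of $\mathbb R^K$, the required number of non-interacting pairs falls by at most one.

**Notation.** $Df$ and $\nabla^2 f$ denote the Jacobian and the Hessian. "Almost every" refers to Lebesgue measure. The clique number of a graph is $\omega(G)$. The *join* $G_1\vee G_2$ is the disjoint union of $G_1$ and $G_2$ together with all edges between them.

## II. Background

### A. Post-Nonlinear Multiview Mixtures

The model of [1] is

$$y^{(q)}=g^{(q)}(x^{(q)}),\qquad x^{(q)}=A^{(q)}\begin{bmatrix}s\\ c^{(q)}\end{bmatrix},\qquad q=1,2. \tag{1}$$

Here $s\in\mathbb R^K$ is shared, $c^{(q)}\in\mathbb R^{R_q}$ is view-specific, and $g^{(q)}$ acts entrywise on $M_q$ channels. The learner applies entrywise invertible maps, followed by linear maps, so that the two outputs agree. By [1, Corollary 1], the centered and whitened output is $\Theta s$ with $\Theta$ nonsingular, for generic mixing matrices and under the conditions stated there. This is the conclusion whose limits we study.

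### B. Stresses and Rigidity

Place the $n$ vertices of a graph $G$ at the rows of $P\in\mathbb R^{n\times d}$. A *stress matrix* of $(G,P)$ is a symmetric $n\times n$ matrix $\Omega$ such that $\Omega[\mathbf 1,P]=0$ and $\Omega_{ij}=0$ for all distinct nonadjacent $i,j$. It describes tensions in the edges that balance at every vertex.

The graph is **$d$-independent** if, for almost every $P$, its only stress matrix is zero [8]. The following facts are classical.

- The $0$-independent graphs are the edgeless ones, and the $1$-independent graphs are the forests.
- A graph is $2$-independent exactly when every $k\ge2$ vertices span at most $2k-3$ edges [9].
- Planar graphs are $d$-independent for all $d\ge3$ [10].

A graph is generically *globally rigid* in $\mathbb R^d$ if its edge lengths determine a generic placement up to congruence. For $n\ge d+2$, this holds exactly when generic placements have a stress matrix of rank $n-d-1$. Otherwise no generic placement has one [11], [12]. For a globally rigid graph, there is a nonempty open set of placements that each have a positive semidefinite stress matrix of that rank [13, Theorem 2.10].

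## III. Proposed Approach

### A. A Multiview Model with Crosstalk

Let $G_q$ be a graph on the channels of view $q$. We call two distinct nonadjacent channels of one view a **quiet pair**. Define

$$\mathcal F(G_q)=\{f\in C^2:\ \partial_i\partial_j f=0\text{ for every quiet pair }\{i,j\}\text{ of view }q\}.$$

This class contains all sums of $C^2$ functions that each depend on one clique of $G_q$.

We keep (1), with $K,R_q\ge1$, $M_q=K+R_q$ and nonsingular $A^{(q)}$. The latent vector has a positive density on a product $\mathcal S\times\mathcal C_1\times\mathcal C_2$ of open sets, with $\mathcal S$ connected. The vector $s$ has zero mean and finite moments of all orders. The distortion $g^{(q)}$ is a $C^2$ diffeomorphism on an open set $\mathcal X_q$ containing the range of $x^{(q)}$, and

$$(g^{(q)})^{-1}\in\mathcal F(G_q). \tag{2}$$

Thus the graph describes which channels must be processed together to undo the distortion. For example, (2) covers invertible systems in which neighboring outputs leak back into a sensor,

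$$y_m=\gamma_m\Big(x_m+\sum_{j\sim m}\psi_{mj}(y_m,y_j)\Big).$$

A complete graph imposes no restriction. A *PNL instance* is one where each $g^{(q)}$ acts entrywise, through $C^2$ functions on $\mathbb R$ with nonvanishing derivatives. Such an instance satisfies (2) for all graphs.

Our positive result uses one nondegeneracy condition, on one view only:

**(A)** For almost every $x\in\mathcal X_1$, the vector $Dg^{(1)}(x)\,x$ has no zero entry.

It says that every channel reacts to a change in the overall signal level. All PNL instances satisfy it.

### B. Identification Criterion

We use the criterion of [1] with the enlarged function class:

$$\begin{aligned}
\text{find }\ &B^{(q)}\in\mathbb R^{K\times M_q}\text{ and diffeomorphisms }f^{(q)}\in\mathcal F(G_q)\\
\text{s.t. }\ &u:=B^{(1)}f^{(1)}(y^{(1)})=B^{(2)}f^{(2)}(y^{(2)})\text{ for all latent values},\\
&\mathbb E[u]=0,\qquad \mathbb E[uu^\top]=I.
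\end{aligned}\tag{3}$$

Each $f^{(q)}$ needs to be defined only on the range of $y^{(q)}$. Let $L^{(q)}$ consist of the first $K$ rows of $(A^{(q)})^{-1}$, so that $s=L^{(q)}x^{(q)}$. Then $f^{(q)}=(g^{(q)})^{-1}$ and $B^{(q)}=\mathrm{Cov}(s)^{-1/2}L^{(q)}$ solve (3).

**Definition 1.** An instance is *identifiable* if every solution of (3) has $u=\Theta s$ with $\Theta$ nonsingular. A *twin* of an instance is another instance with the same graphs and the same observations, whose shared vector is not an affine function of $s$.

A twin yields a spurious solution of (3). Moreover, no method can distinguish an instance from its twin.

### C. Subspace Identifiability

A small case shows the obstruction.

**Example 1.** Let $K=2$ and $M_1=M_2=3$, with no distortion. Let each graph be the path $1-2-3$, and let

$$L^{(1)}=\begin{bmatrix}1&*&0\\0&*&1\end{bmatrix},\qquad L^{(2)}=\begin{bmatrix}1&*&1\\1&*&-1\end{bmatrix}.$$

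In both views, $\|s\|^2=\|L^{(q)}y^{(q)}\|^2$ has no $y_1y_3$ term. Both views can therefore output $(s_1+\epsilon\|s\|^2,\ s_2)$. On a bounded domain, this map is invertible for small $\epsilon$.

In general, put

$$G=G_1\vee G_2,\qquad n=M_1+M_2,\qquad d=n-K-1=K+R_1+R_2-1.$$

The nonedges of $G$ are exactly the quiet pairs. For $L=[L^{(1)},L^{(2)}]=[\ell_1,\dots,\ell_n]$, define

$$\mathcal H(L)=\{H=H^\top\in\mathbb R^{K\times K}:\ \ell_i^\top H\ell_j=0\text{ for all nonedges }\{i,j\}\}. \tag{4}$$

The condition $\mathcal H(L)=0$ says that a matrix polynomial in $L$ has full column rank. It therefore holds for almost every $L$ or for none. The next lemma is a form of a known duality [14].

**Lemma 1.** *Let $G$ be any graph on $n=K+d+1$ vertices. Suppose that $L$ has rank $K$ and $\ker L=\mathrm{range}(\Delta[\mathbf 1,P])$, with $\Delta$ diagonal and nonsingular. Then $H\mapsto \Delta L^\top HL\Delta$ is an isomorphism from $\mathcal H(L)$ onto the stress matrices of $(G,P)$, and it preserves rank and positive semidefiniteness. Statements about dimension, rank and semidefiniteness hold for almost every $L$ exactly when they hold for almost every $P$.*

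*Proof:* See Appendix A.

We can now state the main result.

**Theorem 1 (Exact Crosstalk Limit).**

*(a) Suppose that $G_1\vee G_2$ is $(K+R_1+R_2-1)$-independent. Fix any distortions satisfying (2) and (A). Then there is a null set of pairs $(A^{(1)},A^{(2)})$ outside which every instance with these distortions is identifiable.*

*(b) Suppose that it is not. Then every PNL instance with bounded $\mathcal S$ has a twin, whatever its mixing matrices are.*

*Proof:* See Appendix B.

We call $(G_1,G_2)$ **admissible** if the hypothesis of (a) holds. By Lemma 1, this means that $\mathcal H(L)=0$ for some $L$, so admissibility can be tested by one rank computation with a random $L$.

**Remark 1.** Part (b) rules out any guarantee for the class (2), since every such class contains the PNL instances. It does not assert that every other member of the class fails. Part (a) does not need the assumption of [1] that $B^{(q)}$ has no zero entries.

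**Corollary 1 (Number of Quiet Pairs).** *Edgeless graphs are admissible. Every admissible pair of graphs has at least $K(K+1)/2$ quiet pairs, and it remains admissible when all but a suitable $K(K+1)/2$ of them become edges.*

*Proof:* Take $K+1$ pairwise quiet channels with generic columns. Any $H\in\mathcal H(L)$ is diagonal in the basis $\ell_1,\dots,\ell_K$ and satisfies $H\ell_{K+1}=0$. All coordinates of $\ell_{K+1}$ in that basis are nonzero, so $H=0$. For the other claims, (4) has one equation per quiet pair and $K(K+1)/2$ unknowns. Retain a basis of these equations. ∎

**Corollary 2 (One Unrestricted View).** *Let $G_2$ be complete. Then $(G_1,G_2)$ is admissible exactly when $G_1$ is $(R_1-1)$-independent.*

*Proof:* The equations in (4) involve only $L^{(1)}$. Apply Lemma 1 to $G_1$. ∎

Section II-B now gives the following patterns.

| View-specific components | Admissible $G_1$ when view 2 is arbitrary |
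|---|---|
| $R_1=1$ | exactly the edgeless graph |
| $R_1=2$ | exactly the forests |
| $R_1=3$ | exactly the graphs with at most $2k-3$ edges on any $k\ge2$ channels |
| $R_1\ge4$ | all planar graphs, among others |

In particular, both the number and the arrangement of the quiet pairs matter.

### D. Beyond the Limit

For a PNL instance, let $\Phi$ be the space of $C^2$ functions $\varphi$ on $\mathcal S$ such that $\varphi(s)$, as a function of $y^{(q)}$, lies in $\mathcal F(G_q)$ for both $q$. Every coordinate of every output of (3) belongs to $\Phi$.

**Theorem 2 (Size of the Ambiguity).** *For PNL instances and almost all mixing matrices, the following hold.*

*(a) If $\omega(G_1)+\omega(G_2)\le K+R_1+R_2$, then $\Phi$ consists of polynomials of degree at most $K$, and $\dim\Phi\le2^K$. Both bounds are attained when the quiet pairs are $K$ disjoint pairs.*

*(b) Otherwise, there is $\xi\ne0$ such that $\Phi$ contains $\psi(\xi^\top s)$ for every $\psi\in C^2(\mathbb R)$.*

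*Proof:* See Appendix C.

The map in Example 1 folds when extended to the whole plane, so unbounded support can help. The next result says exactly when it does.

**Theorem 3 (Full Support).** *Consider PNL instances with $\mathcal S=\mathbb R^K$ and at least one quiet pair. They are identifiable for almost all mixing matrices if and only if one of the following holds:*

1. *$G$ is $d$-independent.*
2. *$G$ is generically globally rigid in $\mathbb R^d$, and its generic stress space is one-dimensional.*

*In all other cases, twins exist for a set of mixing matrices of positive measure.*

*Proof:* See Appendix D.

Thus even full support requires at least $K(K+1)/2-1$ quiet pairs.

### E. Related Works

The closest work is [1], from which we take the model, the criterion and the use of vanishing cross-derivatives. The later work [6] removes the need for a second view but retains entrywise distortions. The results in [3], [4] allow general distortions and leave an arbitrary invertible ambiguity. Han, Matthes and Shen [5] obtain affine identifiability under general distortions by assuming Gaussian or related latent laws. Theorem 1 uses only the latent support. Cross-derivative constraints also appear in the additive decoders of [7], where they identify latent blocks up to nonlinear maps.

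The duality behind Lemma 1 is due to Brakensiek, Dhar, Gao, Gopi and Larson [14]. See also the account of the constructions of Lovász–Saks–Schrijver and Alfakih in [13]. The polynomial spaces in Theorem 2 are of the type studied by Lee [15] as higher stresses. Section IV uses the tangent-space approach to Schubert calculus of Belkale [16], together with theorems of Fulton [18] and Pebody [20]. Our contribution is the identifiability characterization and the thresholds derived from it.

## IV. Linear Sensor Arrays

Suppose that the channels of each view are numbered in order along a line, at arbitrary positions. Two channels are adjacent when their distance is at most a radius, which may depend on the view. For $i=1,\dots,K$, let

$$\alpha^{(q)}_i=\min\big\{K,\ \#\{j>i:\{i,j\}\text{ is quiet in view }q\}\big\}.$$

**Theorem 4 (Arbitrary Spacing).** *Two linear arrays are admissible if and only if there are real symmetric $K\times K$ matrices $X_1,X_2$, with eigenvalues $\alpha^{(1)}$ and $\alpha^{(2)}$ respectively, such that*

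$$X_1+X_2\succeq\mathrm{diag}(1,2,\dots,K).$$

*Proof:* See Appendix E.

For equal spacing, the counting bound of Corollary 1 is the only obstruction.

**Theorem 5 (Uniform Spacing).** *Let distinct channels $i,j$ of view $q$ be adjacent when $|i-j|\le w_q$, where $0\le w_q<M_q$. The arrays are admissible if and only if*

$$\binom{M_1-w_1}{2}+\binom{M_2-w_2}{2}\ \ge\ \binom{K+1}{2}.$$

*Proof:* See Appendix F.

For example, take $K=5$ and two arrays of $M$ channels. Crosstalk may reach $M-5$ neighbors on each side, and the guarantee fails at $M-4$.

## V. Conclusion

We determined how far the channel-by-channel assumption of Lyu and Fu can be relaxed by allowing crosstalk. The limit is independence in a rigidity matroid, and beyond it no criterion can restore the guarantee. The analysis concerns noiseless population data, square mixing, and sparsity of the inverse distortion. Imposing the graph on the forward distortion is a different problem, which we leave open.

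## Appendix A: Proof of Lemma 1

The matrix $L\Delta$ has rank $K$ and kernel $\mathrm{range}[\mathbf 1,P]$. A symmetric $\Omega$ annihilates this kernel exactly when $\Omega=(L\Delta)^\top H(L\Delta)$ for a unique symmetric $H$. This correspondence preserves rank and semidefiniteness. Since $\Omega_{ij}=\Delta_{ii}\Delta_{jj}\,\ell_i^\top H\ell_j$, the zero conditions also correspond.

Next consider the maps $L\mapsto\ker L$ and $(\Delta,P)\mapsto\mathrm{range}(\Delta[\mathbf 1,P])$. Both are submersions from open sets of full measure onto full-measure subsets of the Grassmannian of $(d+1)$-planes in $\mathbb R^n$. For the second map, note that $\Delta[\mathbf 1,P]$ parametrizes all matrices whose first column has no zero entry. Under a submersion, a subset of the image is null exactly when its preimage is null. This proves the last claim. ∎

The map $(A^{(1)},A^{(2)})\mapsto L$ is also a submersion with full-measure image. Hence such statements transfer to the mixing matrices.

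## Appendix B: Proof of Theorem 1

**Step 1: The Hessian equations.** Take a solution of (3). Its first output does not depend on $c^{(2)}$, and its second does not depend on $c^{(1)}$. The latent domain is a product, so $u=\phi(s)$ for a $C^2$ map $\phi$. Let $\varphi$ be one of its coordinates.

Put $\sigma=L^{(q)}(g^{(q)})^{-1}$, so that $\sigma(y^{(q)})=s$. Both $\sigma$ and $\varphi\circ\sigma$ belong to $\mathcal F(G_q)$ on the range of $y^{(q)}$, which is open. For a quiet pair,

$$0=\partial_i\partial_j(\varphi\circ\sigma)=(\partial_i\sigma)^\top\nabla^2\varphi(s)\,\partial_j\sigma+\nabla\varphi(s)^\top\partial_i\partial_j\sigma,$$

and the last term vanishes. Hence, for every latent value,

$$\nabla^2\varphi(s)\in\mathcal H(LJ),\qquad J=\mathrm{diag}\big(Dg^{(1)}(x^{(1)}),\,Dg^{(2)}(x^{(2)})\big)^{-1}. \tag{5}$$

For a PNL instance, $J$ is diagonal and $\mathcal H(LJ)=\mathcal H(L)$. The same computation then gives

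$$\Phi=\{\varphi\in C^2(\mathcal S):\ \nabla^2\varphi(s)\in\mathcal H(L)\text{ for all }s\}. \tag{6}$$

**Step 2: Genericity under one constraint.** Assume that $G$ is $d$-independent. We cannot treat $LJ$ as a free matrix, because $L^{(1)}x^{(1)}=L^{(2)}x^{(2)}$. We therefore prove the following claim.

*If $\nu\in\mathbb R^n$ has at least $K+1$ nonzero entries, then $\mathcal H(\tilde L)=0$ for almost every $\tilde L$ in the linear space $\{\tilde L:\tilde L\nu=0\}$.*

Since this is a polynomial rank condition, one such $\tilde L$ suffices. By Lemma 1, there is $L_0$ with $\mathcal H(L_0)=0$ and with all $K\times K$ minors nonzero. Any $K+1$ of its columns satisfy a linear relation with no zero coefficient. A generic combination of such relations gives $\nu_0\in\ker L_0$ with the same support as $\nu$. Choose a nonsingular diagonal $\Delta$ with $\Delta\nu=\nu_0$. Then $L_0\Delta\nu=0$ and $\mathcal H(L_0\Delta)=\mathcal H(L_0)=0$, which proves the claim.

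**Step 3: Proof of (a).** Consider the open set of tuples $(A^{(1)},A^{(2)},s,c^{(1)},c^{(2)})$ with $A^{(q)}$ nonsingular and $x^{(q)}\in\mathcal X_q\setminus\{0\}$. Call a tuple *bad* if $\mathcal H(LJ)\ne0$. The bad set is relatively closed, hence measurable.

Pass to the variables $x^{(q)}$ and $(A^{(q)})^{-1}$. This identifies our set diffeomorphically with an open subset of a smooth vector bundle over the pairs $(x^{(1)},x^{(2)})$. The fibers are defined by $L^{(1)}x^{(1)}=L^{(2)}x^{(2)}$. On a fiber, $J$ is fixed, and the defining equation reads

$$(LJ)\nu=0,\qquad \nu=\begin{bmatrix}Dg^{(1)}(x^{(1)})\,x^{(1)}\\-Dg^{(2)}(x^{(2)})\,x^{(2)}\end{bmatrix}.$$

By (A), the vector $\nu$ has at least $M_1\ge K+1$ nonzero entries at almost every base point. By Step 2, the bad set is null in the corresponding fibers. It is therefore null.

Return to the original variables and apply Fubini's theorem. For almost all mixing matrices, almost no latent value is bad. By (5), $\nabla^2\varphi=0$ almost everywhere on $\mathcal S$. Continuity and connectedness make $\phi$ affine. Since $\mathbb E[u]=\mathbb E[s]=0$, we get $u=\Theta s$, and $\mathbb E[uu^\top]=I$ makes $\Theta$ nonsingular.

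**Step 4: Constructing twins.** Take a PNL instance. Let $\phi$ be a non-affine polynomial map that is a diffeomorphism on $\mathcal S$ and has all its coordinates in $\Phi$. Put $\tilde s=\phi(s)-\mathbb E[\phi(s)]$, and define $\tilde g^{(q)}$ by

$$(\tilde g^{(q)})^{-1}(y^{(q)})=A^{(q)}\begin{bmatrix}\tilde s\\c^{(q)}\end{bmatrix}.$$

The right side is a diffeomorphism of $y^{(q)}$. It lies in $\mathcal F(G_q)$ because both $\tilde s$ and $c^{(q)}$ do. The new latent vector has a positive density on a product of open sets, and it generates the same observations. We have obtained a twin.

For almost all $A^{(1)}$, the twin also satisfies (A). Indeed, in view 1,

$$D\tilde g(\tilde x)\,\tilde x=Dg(x)A\begin{bmatrix}D\phi(s)^{-1}\tilde s\\c\end{bmatrix}.$$

For fixed $s$, each entry is a nonvanishing factor times a nonconstant affine function of $c$.

**Step 5: Proof of (b).** If $G$ is not $d$-independent, then $\mathcal H(L)\neq0$ for every $L$. Choose $0\ne H\in\mathcal H(L)$ and set

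$$\phi(s)=s+\epsilon\,(s^\top Hs)\,e_1.$$

For small $\epsilon>0$, the added term has Lipschitz constant below one on a ball containing $\mathcal S$. Thus $\phi$ is a diffeomorphism on $\mathcal S$. Its coordinates lie in $\Phi$ by (6), so Step 4 applies. ∎

## Appendix C: Proof of Theorem 2

Assume that all $K\times K$ minors of $L$ are nonzero. For each quiet pair, let $p_{ij}(\xi)=(\ell_i^\top\xi)(\ell_j^\top\xi)$. By (6), $\Phi$ is the solution space of the equations $p_{ij}(\partial)\varphi=0$.

A vector $\xi\in\mathbb C^K\setminus\{0\}$ is a common zero of the $p_{ij}$ exactly when the support of $L^\top\xi$ is a clique of $G$. This support has at least $n-K+1$ elements. Conversely, every set of $n-K+1$ vertices is such a support for a real $\xi$. Also, $\omega(G)=\omega(G_1)+\omega(G_2)$ and $n-K=K+R_1+R_2$.

In case (b), there is thus a real common zero $\xi\neq0$, and every $\psi(\xi^\top s)$ solves the equations.

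In case (a), the only complex common zero is the origin. The same is then true of $K$ generic linear combinations of the $p_{ij}$. These form a regular sequence of quadrics, so their quotient ring has Hilbert series $(1+t)^K$. The ideal $\mathcal I$ generated by the $p_{ij}$ therefore contains all monomials of degree $K+1$ and has codimension at most $2^K$.

Consequently, all distributional derivatives of order $K+1$ of any $\varphi\in\Phi$ vanish. Since $\mathcal S$ is connected, $\varphi$ is a polynomial of degree at most $K$. The pairing $(p,\varphi)\mapsto (p(\partial)\varphi)(0)$ identifies $\Phi$ with the dual of $\mathbb R[\xi]/\mathcal I$, so $\dim\Phi\le2^K$.

Finally, there is room for $K$ disjoint quiet pairs because $M_q\ge K+1$. They give $\omega(G)=n-K$, so their $K$ quadrics themselves form a regular sequence. Both bounds are then attained. ∎

## Appendix D: Proof of Theorem 3

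Assume that $L$ has no zero column. We first show that the answer depends on whether $\mathcal H(L)$ contains a nonzero singular matrix.

If $0\ne H\in\mathcal H(L)$ and $Hv=0$ with $v\ne0$, then $s\mapsto s+(s^\top Hs)v$ has inverse $s\mapsto s-(s^\top Hs)v$. Step 4 of Appendix B gives a twin.

Suppose instead that every nonzero member of $\mathcal H(L)$ is nonsingular. For a quiet pair $\{i,j\}$, the map $H\mapsto H\ell_i$ embeds $\mathcal H(L)$ in $\ell_j^\perp$. Hence $\dim\mathcal H(L)<K$.

Let $T$ be the third derivative of a smooth $\varphi\in\Phi$ at some point. The linear map $v\mapsto T(v,\cdot,\cdot)$ takes values in $\mathcal H(L)$, so it kills some $v\ne0$. By symmetry, every $T(w,\cdot,\cdot)$ has $v$ in its kernel, and therefore vanishes. So $\varphi$ has degree at most two. Mollification extends this conclusion to all of $\Phi$.

Now let $u=\phi(s)$ solve (3). The matrix $B^{(1)}$ has rank $K$ and $f^{(1)}$ is a diffeomorphism, so $D\phi$ is nonsingular everywhere. After an affine change of the output,

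$$\phi(s)=s+Q(s,s),$$

where $Q$ is symmetric bilinear with coordinates in $\mathcal H(L)$. Let $W$ be the span of the values of $Q$, and suppose that $0\ne w\in W$.

The map $s\mapsto Q(s,w)$ is onto $W$. Otherwise, some nonzero $\xi\in W$ would be orthogonal to its image, and $\xi^\top Q$ would be a nonzero singular member of $\mathcal H(L)$. We may therefore choose $s$ with $2Q(s,w)=-w$. Then $D\phi(s)w=0$, a contradiction. Hence $Q=0$, and the instance is identifiable.

It remains to apply Lemma 1 and Section II-B, noting that $n-d-1=K$. Let $\kappa$ be the generic dimension of the stress space.

- If $\kappa=0$, or if $\kappa=1$ and $G$ is globally rigid, then almost every $\mathcal H(L)$ has no nonzero singular member.
- If $\kappa\ge1$ and $G$ is not globally rigid, then almost every $\mathcal H(L)$ is nonzero and consists of singular matrices.
- If $\kappa\ge2$ and $G$ is globally rigid, then $\mathcal H(L)$ contains some $H_1\succ0$ for a set of $L$ of positive measure. Take $H_2\in\mathcal H(L)$ linearly independent of $H_1$, and an eigenvalue $\tau$ of $H_1^{-1/2}H_2H_1^{-1/2}$. Then $H_2-\tau H_1$ is nonzero and singular. ∎

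## Appendix E: Proof of Theorem 4

We identify a partition $\lambda$ with its diagram $\{(i,j):1\le j\le\lambda_i\}$. Write $\delta_t=(t,t-1,\dots,1)$, and let $c^\gamma_{\lambda\mu}$ denote the Littlewood–Richardson coefficients. We use the following theorem, which builds on work of Klyachko and of Knutson and Tao [19].

**Fact 1 (Fulton [18, Theorem 5 and the following remark]).** *Let $\alpha,\beta,\gamma$ be partitions with at most $m$ parts. There are real symmetric $m\times m$ matrices $X,Y,Z$ with these spectra and $Z\preceq X+Y$ if and only if $c^\gamma_{\lambda\mu}>0$ for some $\lambda\subseteq\alpha$ and $\mu\subseteq\beta$. In particular, such matrices exist with $Z=X+Y$ if and only if $c^\gamma_{\alpha\beta}>0$.*

Let $V=\mathbb C^K$, and let $\wedge^2V\subset V\otimes V$ be the skew tensors. For bases $a,b$ of $V$ and a diagram $\lambda$ inside the $K\times K$ square, put

$$I_\lambda(a,b)=\mathrm{span}\{a_i\otimes b_j:(i,j)\in\lambda\}.$$

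This space depends only on the two flags defined by $a$ and $b$. Call $(\lambda,\mu)$ *spanning* if, for some four bases,

$$\wedge^2V+I_\lambda(a,b)+I_\mu(a',b')=V\otimes V. \tag{7}$$

Equivalently, no nonzero symmetric bilinear form annihilates the last two summands. As a rank condition, (7) then holds for almost all real bases.

**Step 1: Admissibility means that $(\alpha^{(1)},\alpha^{(2)})$ is spanning.** Take $L$ with all $K\times K$ minors nonzero. Within one view of $M$ channels, put $a_i=\ell_i$ and $b_j=\ell_{M+1-j}$ for $i,j\le K$.

The later quiet partners of channel $i$ form a final segment of the array, and this segment shrinks as $i$ grows. Since $a$ and $b$ are bases, the equations (4) of this view say exactly that $H$ annihilates $I_{\alpha^{(q)}}(a,b)$. Thus admissibility implies (7).

The two flags are opposite, meaning that $a_1,\dots,a_i,b_1,\dots,b_{K-i}$ is a basis for each $i$. The group $GL_K(\mathbb R)$ acts transitively on pairs of opposite real flags. If (7) holds for some bases, it holds for real bases in which both pairs of flags are opposite. Multiplying each $L^{(q)}$ on the left by a suitable matrix produces these flags, and gives $\mathcal H(L)=0$.

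**Step 2: Reduction to $|\lambda|+|\mu|=\binom{K+1}2$.** We prove the following claim by the usual argument for generic initial spaces.

*If $E$ is a subspace with $E+I_\alpha(a,b)=V\otimes V$, then $E\oplus I_\lambda(\hat a,\hat b)=V\otimes V$ for some partition $\lambda\subseteq\alpha$ and some bases $\hat a,\hat b$.*

Give cell $(i,j)$ the weight $u_i+v_j$, where $u_i$ and $v_j$ are small perturbations of $-\alpha_i-\frac12$ and $j$. Choose them so that both sequences increase strictly and all cell weights are distinct. The cells of negative weight are exactly those of $\alpha$.

Let $r=\mathrm{codim}\,E$, and let $\pi$ be the alternating $r$-form pulled back from a volume form on $(V\otimes V)/E$. For a set $F$ of $r$ cells, let $\pi_F(a,b)$ be the value of $\pi$ on the corresponding tensors $a_i\otimes b_j$. The sets $F$ with $\pi_F\not\equiv0$ are the bases of a matroid, namely the one represented by generic $a,b$. In this matroid, $\alpha$ spans. By the greedy algorithm, the unique basis $\lambda$ of minimum weight is contained in $\alpha$.

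To see that $\lambda$ is a diagram, let $U$ be the span of the $GL(V)\times GL(V)$ orbit of $\pi$. In standard coordinates, the orbit consists of the forms $\sum_F\pi_F(a,b)\,e_F^*$. Hence members of $U$ involve only matroid bases $F$. Take generic $a,b$, rescale $a_i$ by $t^{u_i}$ and $b_j$ by $t^{v_j}$, divide by the lowest power of $t$, and let $t\downarrow0$. This shows that $e_\lambda^*\in U$.

Suppose that $(i,j)\in\lambda$, $i>1$ and $(i-1,j)\notin\lambda$. In $e^*_\lambda$, substitute $e_i^*\mapsto e_i^*+te_{i-1}^*$ in the first tensor factor, and differentiate at $t=0$. The result lies in $U$. It contains, with coefficient $\pm1$, the set obtained from $\lambda$ by replacing $(i,j)$ with $(i-1,j)$. That set would be a lighter basis, which is impossible. The same argument applies to the second index, and the claim follows.

Now let $(\alpha,\beta)$ be spanning. Apply the claim to $\alpha$ with $E=\wedge^2V+I_\beta(a',b')$, obtaining $\lambda$. Then apply it to $\beta$ with $E=\wedge^2V\oplus I_\lambda(\hat a,\hat b)$, obtaining $\mu$. The sum in (7) becomes direct. Thus $(\alpha,\beta)$ is spanning exactly when it contains a spanning pair with $|\lambda|+|\mu|=\binom{K+1}{2}$.

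**Step 3: A pair of this size is spanning if and only if $c^{\delta_K}_{\lambda\mu}>0$.** Fix a symplectic form on $\mathbb C^{2K}$, and let $LG\subset Gr(K,2K)$ be the Lagrangian Grassmannian. It is the transverse zero locus of a section of the second exterior power of the dual tautological bundle. In terms of the Chern roots $z_i$ of that dual bundle, its class is

$$\prod_{i<j}(z_i+z_j)=s_{\delta_{K-1}}(z),$$

a Schur polynomial. The complement of $\delta_{K-1}$ in the $K\times K$ square is $\delta_K$. By Kleiman's transversality theorem [17], Schubert cells of types $\lambda,\mu$ for generic flags therefore meet $LG$ transversally in exactly $c^{\delta_K}_{\lambda\mu}$ points.

At $\Lambda\in LG$, the symplectic form identifies the tangent space $\mathrm{Hom}(\Lambda,\mathbb C^{2K}/\Lambda)$ with the bilinear forms on $\Lambda\cong V$. The tangent space of $LG$ consists of the symmetric forms. If $\Lambda$ lies in the Schubert cell of type $\lambda$ for a flag $F_\bullet$, the tangent space of that cell consists of the maps $\psi$ with

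$$\psi(\Lambda\cap F_{K+i-\lambda_i})\subseteq(F_{K+i-\lambda_i}+\Lambda)/\Lambda\qquad\text{for all }i.$$

The source and target here have dimensions $i$ and $K-\lambda_i$. Let $a$ be adapted to the induced flag on $\Lambda$, and let $b$ be adapted to the annihilators of the induced flag on the quotient. The tangent space is then the annihilator of $I_\lambda(a,b)$. Any pair of induced flags can be prescribed, by interleaving a basis of $\Lambda$ with lifts of a basis of the quotient.

The dimensions are complementary, so the three varieties are transverse at $\Lambda$ exactly when (7) holds. A positive coefficient therefore gives (7). Conversely, (7) gives flags with a transverse intersection point. This point persists under small changes of the flags, so the generic intersection is nonempty and the coefficient is positive.

By Steps 1–3, admissibility is equivalent to $c^{\delta_K}_{\lambda\mu}>0$ for some $\lambda\subseteq\alpha^{(1)}$ and $\mu\subseteq\alpha^{(2)}$. Fact 1 completes the proof. ∎

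## Appendix F: Proof of Theorem 5

Put $t_q=M_q-w_q-1$. View $q$ has $\binom{t_q+1}{2}$ quiet pairs, so necessity follows from Corollary 1.

For sufficiency, suppose first that some $t_q\ge K$. Then $\alpha^{(q)}\supseteq\delta_K$, and Theorem 4 applies with diagonal matrices. Otherwise $\alpha^{(q)}=\delta_{t_q}$ for both views, and we use the following result.

**Fact 2 (Pebody [20, Theorem 4]).** *Three nonincreasing probability distributions on $\{0,\dots,K\}$ whose means sum to $K$ have a coupling in which the three variables always sum to $K$.*

Let

$$\theta=\binom{K+1}{2}\Big/\left[\binom{t_1+1}{2}+\binom{t_2+1}{2}\right]\le1.$$

For $q=1,2$, let $\eta_q$ take each value $1,\dots,t_q$ with probability $\theta/(K+1)$, and be zero otherwise. Let $\eta_3$ be uniform on $\{0,\dots,K\}$. These laws are nonincreasing and their means sum to $K$. Fact 2 gives a coupling with $\eta_1+\eta_2=K-\eta_3$.

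Such couplings form a rational polytope, so we may take one with rational probabilities. For a suitable integer $N$, it is represented by $N(K+1)$ equally likely triples. Place the values of $\eta_1$, $\eta_2$ and $K-\eta_3$ on the diagonals of three matrices. The first two matrices sum to the third. Their nonzero spectra are $\delta_{t_1}$ and $\delta_{t_2}$ with each part repeated $N\theta$ times, and $\delta_K$ with each part repeated $N$ times.

By Fact 1, the Littlewood–Richardson coefficient of these partitions is positive. Transposing all three diagrams preserves the coefficient, so

$$c^{\,N\delta_K}_{N\theta\delta_{t_1},\ N\theta\delta_{t_2}}>0.$$

These partitions have at most $K$ parts. Applying Fact 1 again and rescaling, we obtain $K\times K$ symmetric matrices $X_q$ with spectra $\delta_{t_q}$ such that

$$\theta(X_1+X_2)=\mathrm{diag}(1,\dots,K).$$

Since $\theta\le1$, the condition of Theorem 4 holds. ∎
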